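# How many penalty parameters does an additive model need?

Claude

*Autonomous unpublished manuscript*

## Definitions

The training set $T$ consists of covariates $x_1,\dots,x_n\in[0,1]^J$ and responses

$$y_i=g^*(x_i)+\epsilon_i,\qquad g^*(x_i)=\sum_{j=1}^J g_j^*(x_{ij}).$$

Write $(\cdot,\cdot)_T$ and $\|\cdot\|_T$ for the empirical inner product and norm. For weights $w\in[0,\infty)^J$ and an exponent $v>0$, let $\hat g_w$ be any global minimizer of

$$\Big\|y-\sum_j g_j\Big\|_T^2+P(g),\qquad P(g)=\sum_j w_jI_j^v(g_j).\tag{1}$$

The fit has **$k$ penalty parameters** if $w$ ranges over the nonnegative vectors of a subspace $W\subset\mathbb R^J$ of dimension at most $k$.

The source note treats $w_j=\lambda^2/J$, which has $k=1$. Following van de Geer (2000), it requires $v>q$, where $\alpha$ is the entropy exponent and

$$q=\frac{2\alpha}{2+\alpha},\qquad r_n=n^{-2/(2+\alpha)}.$$

The usual squared-error rate for one function of roughness $I$ is $r_nI^q$. The truths whose single-component rates add up to at most $Jr_n$ therefore form the class

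$$\Theta=\Big\{g^*:\sum_j I_j^q(g_j^*)\le J\Big\}.$$

We study the worst-case squared training-norm error over $\Theta$ with $k$ ideally tuned parameters. It is governed by

$$\rho(v,k)=\begin{cases}J\,n^{-v/\alpha},& v\le q,\\[2pt] J\,r_n\,(J/k)^{1-q/v},& v\ge q.\end{cases}$$

- **Result 1** gives a lower bound of order $\rho(v,k)$ for Sobolev penalties and independent uniform covariates.
- **Result 2** attains this order on every design, with parameters chosen by validation over $X_T=X_V$.
- **Result 3** shows that, for $q<v\le2$ and $J/k$ large, no other additive penalty of growth $v$ does better on all designs. Taking $v=1$ covers all nonnegative convex additive penalties that vanish at zero.

Both lower bounds assume that $J$ is at most a small power of $n$, and the truth may depend on $n$.

In the setting of Result 1, every exponent that the source allows thus needs order $J$ parameters to reach the rate $Jr_n$. Below $q$, no number of parameters suffices. A single $\lambda$ works uniformly in $J$ only at the excluded boundary $v=q$.

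## Assumptions

The errors are independent $N(0,1)$ and independent of the covariates. Each $I_j$ is a seminorm on a linear space $\mathcal G_j$. For some $A$ and $0<\alpha<2$,

$$\{g:I_j(g)\le1\}\subset \mathcal N_j+\mathcal F_j,\qquad H(\delta,\mathcal F_j,\|\cdot\|_T)\le A\delta^{-\alpha}\quad\forall\delta>0,\tag{2}$$

where $H$ is metric entropy and $\mathcal N_j$ is a linear space of dimension at most $A$.

In the **Sobolev case**, each $\mathcal G_j$ is the Sobolev space $\mathcal G$ of integer order $m\ge1$, with $I^2(g)=\int_0^1(g^{(m)})^2$. Then (2) holds on every design with $\alpha=1/m$ and $\mathcal N_j$ the polynomials of degree below $m$ (Birman and Solomjak, 1967). In this case $1/q=m+1/2$.

Constants $c,C$ may change from line to line and never depend on $n,J,k$ or $W$. All $o(\cdot)$ terms are as $n\to\infty$, uniformly in $J,k,W$. We often use $r_n=n^{q/2-1}$ and $r_n^{1/q}=n^{-1/\alpha}$.

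## Result 1: $k$ parameters, Sobolev Penalties, lower bound for independent covariates

Consider the Sobolev case and fix $v>0$. There are $c,\gamma>0$, depending only on $m$ and $v$, for which the following holds.

Let $1\le k\le J\le n^\gamma$, and let the $x_i$ be independent and uniform on $[0,1]^J$. For every fixed subspace $W$ of dimension at most $k$, there is $g^*\in\Theta$ such that, with probability $1-o(1)$,

$$\|\hat g_w-g^*\|_T^2\ge c\,\rho(v,k)\quad\text{for all nonnegative }w\in W\text{ and all minimizers }\hat g_w.$$

The bound is simultaneous in $w$, so it covers cross-validation and also an oracle that knows $g^*$.

### Proof

Let $\|\cdot\|$ be the Lebesgue $L_2$ norm, $\phi_l(x)=\sqrt2\cos(\pi lx)$, and $M=\lfloor n^{1-q/4}\rfloor$. We take $\gamma$ small enough for the finitely many comparisons between powers of $J$ and $n$ below. A small constant $\kappa\in(0,1)$ is fixed last, and the other constants do not depend on it.

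**The truth.** With $C_0=C_0(1/2)$ from Lemma 5, set

$$\begin{aligned}L&=1,& E&=\kappa Jn^{-mv}&&\text{if }v\le q,\\ L&=1\vee \frac{J}{C_0k},& E&=\kappa Jr_nL^{1-q/v}&&\text{if }v>q.\end{aligned}$$

Then $E\asymp\kappa\rho(v,k)$, $E\ge\kappa Jr_n$, and $E\to0$. Put $s=J/L$ and $\bar t=L^{1/q-1/v}$.

Choose $S\subset\{1,\dots,J\}$ with $|S|\le2s$ such that $|S\cap U|\ge s/4$ for every set

$$U=\{j:w_j>r_n\bar t^{\,q-v}\},\qquad w\in W,\qquad |U|\ge J/2.\tag{3}$$

If $L=1$, take $S=\{1,\dots,J\}$. Otherwise Lemma 5 supplies $S$.

Let $R=(L/2)^{1/q}$ and $b=\sqrt{E/(4s)}$. Let $l^*$ be the largest integer with $b(\pi l^*)^m\le R$. Up to constants and a fixed power of $J$, it equals $n^{(v\wedge q)/2}$, so $2m\le l^*\le M$ for large $n$. Define

$$g_j^*=b\phi_{l^*}\quad(j\in S),\qquad g_j^*=0\quad(j\notin S).$$

Since $2sR^q=J$, we have $g^*\in\Theta$.

**Two bounds for an accurate fit.** Work on the events of Lemmas 1 and 3. Lemma 3(a) gives $\|g^*\|_T^2\le E$. Fix $w$ and a minimizer $\hat g$. We may assume $\|\hat g-g^*\|_T^2\le E$, so that $\|\hat g\|_T^2\le4E$.

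The fit maximizes

$$\Gamma(g)=2(y,g)_T-\|g\|_T^2-P(g).$$

Hence $\Gamma(\hat g)\ge0$. Also $\Gamma(\hat g)+P(\hat g)\le E+2(\epsilon,\hat g)_T$. Cauchy–Schwarz and Lemma 1 give, respectively,

$$\Gamma(\hat g)+P(\hat g)\le7\sqrt E,\tag{4}$$

$$\Gamma(\hat g)+P(\hat g)\le C_\theta E+\theta r_n\sum_jI^q(\hat g_j)\qquad(0<\theta<1).\tag{5}$$

We claim that some set $U$ satisfies

$$|S\cap U|\ge s/4,\qquad \sum_{j\in U}I^v(\hat g_j)\le C\kappa sR^v,\qquad \sum_{j=1}^JI(\hat g_j)\le J^C.\tag{6}$$

**Case 1: $v\le q$.**

Fix $j$ and take the function $u$ of Lemma 3(d). It satisfies

$$\Gamma(u)\ge\tfrac18-3\sqrt E-Cw_jn^{mv}.$$

By (4), this forces $w_j\ge cn^{-mv}$, and $j$ was arbitrary. Next combine (4) and (5), using $\min(1,x)\le x^{v/q}$:

$$P(\hat g)\le C_\theta E+\theta^{v/q}n^{-mv}\sum_jI^v(\hat g_j).$$

For a small constant $\theta$, the last term is at most $P(\hat g)/2$. Thus $\sum_jI^v(\hat g_j)\le C\kappa J$. Here $s=J$ and $R$ is a constant, so (6) holds with $U=\{1,\dots,J\}$ when $\kappa$ is small.

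**Case 2: $v>q$.**

Define

$$t_j=(r_n/w_j)^{1/(v-q)}\in(0,\infty],\qquad d_j=nr_nt_j^q,\qquad \Delta=r_n\sum_jt_j^q.$$

We first show that the criterion can profit from about $d_j$ noise coefficients in component $j$.

For a small constant $\beta\in(0,1)$, let $d_j'=\lfloor\min(\beta d_j,M)\rfloor$ if this is at least $\log^2n$, and let $d_j'=0$ otherwise. With $\xi_{jl}$ as in Lemma 3(c), put

$$u_j=\frac1{4\sqrt n}\sum_{l\le d_j'}\xi_{jl}\phi_l,\qquad \Xi=\frac1n\sum_j\sum_{l\le d_j'}\xi_{jl}^2\ge\frac1{4n}\sum_jd_j'.$$

For $u=\sum_ju_j$ we have $(\epsilon,u)_T=\Xi/4$ and $\|u\|_T^2\le\Xi/8$. Moreover $I(u_j)\le C(d_j')^{1/q}/\sqrt n$, and so

$$w_jI^v(u_j)\le C\Big(\frac{d_j'}{d_j}\Big)^{v/q-1}\frac{d_j'}n\le C\beta^{v/q-1}\frac{d_j'}n.$$

Since $2(g^*,u)_T\ge-E-\|u\|_T^2$, a small enough $\beta$ gives

$$\Gamma(\hat g)\ge\Gamma(u)\ge\frac\Xi4-E-P(u)\ge\frac1{32n}\sum_jd_j'-E.$$

By (4), $\sum_jd_j'\le Cn\sqrt E\le CJn^{1/2+q/4}=o(M)$. The cap $M$ is therefore never reached, and $\beta d_j\le d_j'+\log^2n+1$ for all $j$. Consequently

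$$\Gamma(\hat g)\ge\beta\Delta/32-2E.$$

For every $x\ge0$ we have $r_nx^q\le r_nt_j^q+w_jx^v$. Hence $r_n\sum_jI^q(\hat g_j)\le\Delta+P(\hat g)$, and (5) with $\theta=\beta/64$ yields

$$\Delta+P(\hat g)\le CE=C\kappa Jr_n\bar t^{\,q}.\tag{7}$$

Let $U=\{j:t_j<\bar t\}$. For small $\kappa$, (7) gives $|U|\ge J/2$. So $U$ has the form (3), and $|S\cap U|\ge s/4$. Again by (7),

$$\sum_{j\in U}I^v(\hat g_j)\le C\kappa J\bar t^{\,v}\le C\kappa sR^v,\qquad \sum_jI^q(\hat g_j)\le J^2.$$

This proves (6).

**Conclusion in both cases.** By (6), we can fix $\kappa$ so that at most $s/8$ indices in $U$ have $I(\hat g_j)\ge R/(4\pi^m)$. At least $s/8$ indices in $S$ then have

$$I(\hat g_j)<R/(4\pi^m)\le b(2l^*)^m/4.$$

For these indices, Lemma 4 shows that $\hat g_j-g_j^*$ is at distance at least $b/4$ from the constants. Centered components are orthogonal in $L_2$, so

$$\|\hat g-g^*\|^2\ge sb^2/128=E/512.$$

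Finally apply Lemma 3(b). By (6), its remainder is at most $CM^{-1/2}J^C=o(\sqrt{r_n})$. Therefore $\|\hat g-g^*\|_T^2\ge E/2500$ for large $n$. ∎

**Note:** For $v=2$ and components of roughness of order one, the proof of the source's Result 3 arrives at a squared error of order $J^{1-\alpha/2}r_n$. The construction above with $k=J$ has such components and error at least $cJr_n$, so that exponent cannot hold. The discrepancy is a sign: the source's Lemmas 5 and 6 give $J^{(1+\alpha)/2}$, where its proof uses $J^{(1-\alpha)/2}$.

**Note:** The idea that a weak penalty forces a large error is Bellec's (2018) noise barrier. For $v=2$ and fixed weights, the loss resembles that of linear estimators over classes that are not quadratically convex (Donoho, Liu and MacGibbon, 1990). Feng and Simon (2020) bound the cost of tuning many parameters. Result 1 gives the cost of tuning too few.

## Result 2: $k$ parameters, Multiple Penalties, validation over $X_T=X_V$

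Fix $v>0$ and any design and seminorms satisfying (2). Assume that (1) has a minimizer for positive weights, as it does in the Sobolev case.

Let $1\le k\le J\le n$. Split the components into $k$ groups of size at most $2J/k$. Let $\Lambda$ consist of the weight vectors that are constant on each group and have entries in $\{2^i:i\in\mathbb Z,\ |i|\le n\}$.

For every $g^*\in\Theta$ there is $\tilde w\in\Lambda$ such that, with probability $1-o(1)$,

$$\|\hat g_{\tilde w}-g^*\|_T^2\le C\rho(v,k),\qquad C=C(A,\alpha,v).$$

If $v\le q$, one common weight of order $n^{-v/\alpha}$ works for all $g^*\in\Theta$.

The same bound holds for the $\hat w\in\Lambda$ that minimizes squared error on independent validation responses at the same covariates.

### Proof

Write $h=\hat g_{\tilde w}-g^*$. Comparing the criterion at the fit and at the truth gives

$$\|h\|_T^2+P(\hat g)\le2(\epsilon,h)_T+P(g^*).$$

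We work on the event of Lemma 1, together with $\|\epsilon\|_T^2\le2$. On it, $2(\epsilon,h)_T\le\frac12\|h\|_T^2+4$ as well. Thus

$$\tfrac12\|h\|_T^2+P(\hat g)\le P(g^*)+\min\Big\{4,\ C_1r_n\sum_j\big(I_j^q(\hat g_j)+I_j^q(g_j^*)\big)\Big\}+CJr_n.\tag{8}$$

**Case 1: $v\le q$.**

The minimum in (8) is at most $C_2n^{-v/\alpha}\sum_j(I_j^v(\hat g_j)+I_j^v(g_j^*))$. Take a common weight between $C_2n^{-v/\alpha}$ and twice that value. Then $P(\hat g)$ absorbs the terms in $\hat g_j$. Since $\sum_jI_j^v(g_j^*)\le2J$, the bound follows.

**Case 2: $v>q$.**

For each group $G$, define $t_G$ by

$$t_G^v=1+|G|^{-1}\sum_{j\in G}I_j^v(g_j^*).$$

Give the group a weight between $C_1r_nt_G^{q-v}$ and twice that value. Such weights are in the grid for large $n$. Substituting $x^q\le t_G^q+t_G^{q-v}x^v$ in (8) gives

$$\|h\|_T^2\le Cr_n\sum_G|G|t_G^q\le Cr_n\sum_G\Big(|G|+|G|^{1-q/v}\sum_{j\in G}I_j^q(g_j^*)\Big)\le C\rho(v,k).$$

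**Validation.** Condition on the training data, and let $\epsilon'$ be the validation errors. Put $\zeta^2=2\log(n|\Lambda|)/n$. With probability at least $1-1/n$,

$$(\epsilon',\hat g_w-\hat g_{\tilde w})_T\le\zeta\|\hat g_w-\hat g_{\tilde w}\|_T\qquad\forall w\in\Lambda.$$

Comparing the validation losses at $\hat w$ and $\tilde w$ then gives $\|\hat g_{\hat w}-g^*\|_T\le\|h\|_T+2\zeta$. Finally, $\zeta^2\le Ck\log n/n\le CJr_n$. ∎

**Note:** For $k=1$ and $v\ge1$, this rate corresponds to Suzuki's (2011) bound for multiple kernel learning, proved under an incoherence condition. His lower bound is minimax over a larger, convex class. A minimax argument cannot give Result 1, because the rate $Jr_n$ is attainable on $\Theta$. For a single function, penalties with subquadratic exponents were studied by van de Geer (2001) and Mendelson and Neeman (2010).

## Result 3: $k$ parameters, Arbitrary Additive Penalties, lower bound for dependent covariates

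Keep the Sobolev class $\Theta$, but now fit with a free intercept and any penalty $P(g)=\sum_jP_j(g_j)$.

Say that $Q_j:\mathcal G\to[0,\infty]$ has **growth $v$** if $Q_j(0)=0$ and $Q_j(ag)\ge a^vQ_j(g)$ for all $a\ge1$. The $v$-th power of a seminorm has growth $v$. Every nonnegative convex function vanishing at zero has growth $1$.

A family $\mathcal P$ of penalties has **size $(k,N)$** if there are $N$ pairs $(Q,W)$, with each $Q_j$ of growth $v$ and $\dim W\le k$, such that every $P\in\mathcal P$ satisfies

$$w_jQ_j\le P_j\le2w_jQ_j\qquad\forall j$$

for one of these pairs and some nonnegative $w\in W$. Here $k\ge1$ and $0\cdot\infty=0$. Put $K=k+\log N$.

Fix $m$, $v\in(q,2]$ and $\delta\in(0,1)$. There are $c,C,\gamma>0$ such that, for large $n$ and $CK\le J\le n^\gamma$, some design has the following property.

For every family $\mathcal P$ of size $(k,N)$, which may depend on the design, there is $g^*\in\Theta$ such that, with probability at least $1-\delta$, every global minimizer for every $P\in\mathcal P$ satisfies

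$$\|\hat g-g^*\|_T^2\ge c\,Jr_n\,(J/K)^{1-q/v}.$$

For $N=1$, this matches Result 2.

### Proof

With $C_0$ from Lemma 5 and a small constant $\kappa$, set

$$B=\lfloor J/2\rfloor,\qquad s=C_0(\delta/2)K,\qquad L=B/s\ge2^{10},$$

$$a=L^{1/v},\qquad \eta=2^{-10}L/a^2,\qquad D=\lfloor\kappa n^{q/2}L^{1-q/v}\rfloor.$$

Since $v\le2$, we have $\eta<1$.

**The design.** Form $B$ independent pairs of covariates. In each pair, the first is uniform on the midpoints of $D+1$ equal subintervals of $[0,1]$. The second copies the first with probability $1-\eta$, and is otherwise redrawn independently. If $J$ is odd, the last covariate is constant.

Write $|f|^2=n\,\mathbb Ef(X)^2$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal F$ be the $D$-dimensional space of centered functions on the grid, and let $\bar g\in\mathcal F$ denote the centered restriction of $g$.

The space $\mathcal E$ of additive functions is the orthogonal sum of the constants and one space $\mathcal E_p\cong\mathcal F^2$ for each pair $p$. On $\mathcal E_p$,

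$$|(u,u')|^2=(1-\eta)|u+u'|^2+\eta\big(|u|^2+|u'|^2\big).\tag{9}$$

It follows that $\sup f^2\le(1+J(D+1)/\eta)\,\mathbb Ef^2$ on $\mathcal E$. For small $\gamma$, Lemma 2 shows that the Gram operator $G$ of an independent sample satisfies $\|G-\mathrm{Id}\|\le2^{-14}$ with probability $1-o(1)$. Fix such a sample as the design.

For $f\in\mathcal E$ we can write $\sum_i\epsilon_if(x_i)=\langle G^{1/2}Z,f\rangle$, with $Z$ standard Gaussian in $\mathcal E$. Let $h$ be a candidate fit minus $g^*$. Up to an additive constant, $n$ times the training criterion differs from

$$\Psi=|h-Z|^2+nP$$

by at most

$$2^{-14}\big(|h|^2+2|Z||h|\big).\tag{10}$$

The function $\Psi$ separates over the pairs. Write $h_p$ and $Z_p$ for the projections onto $\mathcal E_p$.

**A random truth.** Include each pair in $S$ independently with probability $1/L$. For $p\in S$, draw an independent standard Gaussian $z_p\in\mathcal F$, and give the pair the true components $(az_p,-az_p)$. All other true components are zero.

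For $p\notin S$, define $(z_p,0)$ to be the projection of $Z_p$ onto $\{(u,0):u\in\mathcal F\}$. Given $S$, the $z_p$ are then independent standard Gaussians. Hence **the whole collection $(z_p)$ is independent of $S$**.

For $P\in\mathcal P$, with its associated $Q$ and $w$, call pair $p$ *heavy* if

$$nw_{2p-1}\inf\big\{Q_{2p-1}(g):|\bar g-z_p|<\sqrt D/4\big\}>D/32,$$

and *light* otherwise. Given $(z_p)$, the possible sets of heavy pairs have the form required by Lemma 5.

That lemma and chi-square tail bounds show that the following hold together with probability at least $1-\delta$:

- $D/2\le|z_p|^2\le2D$ and $|Z_p|^2\le4D$ for all $p$, and $|Z|^2\le5BD$.
- $|S|\le2s$.
- For every $P$ with at least $B/2$ heavy pairs, at least $s/4$ of them lie in $S$.

Extend the true components from the grid using disjoint rescaled copies of a fixed smooth bump. On the event above, each nonzero component has $I(g_j^*)\le CaD^{m+1/2}/\sqrt n$, so $I^q(g_j^*)\le C\kappa L$. There are at most $4s$ of them, so $g^*\in\Theta$ for small $\kappa$.

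By averaging, we may fix a truth in $\Theta$ for which the event has probability at least $1-\delta$ over the errors.

Suppose that on this event some minimizer has $|h|^2\le2^{-17}BD$. Then at most $B/32$ pairs have $|h_p|^2>2^{-12}D$, and at most $s/8$ pairs have $|h_p|^2\ge2^{-14}LD$. We will lower the criterion, adjusting the intercept to leave the constant part of the fit unchanged.

**Case 1: more than $B/2$ pairs are light.**

At least $B/4$ light pairs lie outside $S$ and have $|h_p|\le\sqrt D/64$. Each contributes at least $|Z_p|^2-D/16$ to $\Psi$.

Lightness provides a function $g$ with $|\bar g-z_p|<\sqrt D/4$ and $nP_{2p-1}(g)\le D/8$. Replacing the fitted pair by $(g,0)$ makes its contribution at most

$$|Z_p|^2+|\bar g-z_p|^2-|z_p|^2+D/8\le|Z_p|^2-5D/16.$$

Together these replacements lower $\Psi$ by at least $BD/16$.

**Case 2: at least $B/2$ pairs are heavy.**

At least $s/8$ heavy pairs lie in $S$ and have $|h_p|^2<2^{-14}LD=\eta a^2D/16$. Let $g$ be the first fitted component of such a pair. By (9), $|\bar g/a-z_p|<\sqrt D/4$. Heaviness and growth $v$ then give

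$$nP_{2p-1}(g)\ge a^vD/32=LD/32.$$

The true pair has squared norm at most $4\eta a^2D=LD/256$. Replacing the fitted pair by $(0,0)$ therefore makes its contribution at most $LD/128+8D\le LD/64$. Together these replacements lower $\Psi$ by at least $sLD/512=BD/512$.

**Conclusion in both cases.** The modified error has squared norm at most $4BD$. The two approximation errors (10) thus total at most $26\cdot2^{-14}BD<BD/512$. So the training criterion decreases strictly, which is a contradiction.

Every minimizer therefore has $|h|^2>2^{-17}BD$, and

$$\|h\|_T^2\ge2^{-18}BD/n\ge cJr_n(J/K)^{1-q/v}.\qquad∎$$

**Note:** The device of nearly duplicated pairs comes from Zhang, Wainwright and Jordan (2017). They treat sparse linear regression with coordinatewise penalties and one multiplier. For nonconvex penalties, their bound concerns some local minimum. Here the penalties act on whole functions, the bound covers all global minima, and the independence of $(z_p)$ and $S$ yields the sharp dependence on $k$. Under a compatibility condition, adaptive convex additive penalties are available (Yao and Zhang, 2020), which is why we use dependent covariates.

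## Lemmas

### Lemma 1:

Assume (2) and $J\le n$. With probability $1-O(1/n)$, every $h=\sum_jh_j$ satisfies

$$2(\epsilon,h)_T\le\tfrac12\|h\|_T^2+C_1r_n\sum_jI_j^q(h_j)+C_1\frac{J\log n}n.$$

On the same event, for any $\theta\in(0,1)$, the coefficients $\frac12$ and $C_1r_n$ may be replaced by $C_\theta$ and $\theta r_n$.

**Proof:** View functions as vectors in $\mathbb R^n$ with Euclidean norm $|\cdot|$. Let $\Pi$ be the projection onto $\sum_j\mathcal N_j$. Outside probability $1/n$,

$$2\langle\epsilon,\Pi h\rangle\le\tfrac12|\Pi h|^2+2|\Pi\epsilon|^2\le\tfrac12|\Pi h|^2+CJ\log n.$$

It remains to treat $h'=h-\Pi h$.

For an integer $d\ge\log n$, the set $\mathcal F_{j,d}=n^{-1/2}d^{1/q}(\mathrm{Id}-\Pi)\mathcal F_j$ has Euclidean $\delta$-entropy at most $Ad(\sqrt d/\delta)^\alpha$. Take a $\sqrt d$-net of size at most $e^{Ad}$. Let $\mathcal R_{j,d}$ be the set of differences between points of $\mathcal F_{j,d}$ and their nearest net points.

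This set has radius at most $\sqrt d$ and entropy at most $Ad+Ad(\sqrt d/\delta)^\alpha$. Dudley's entropy integral and Gaussian concentration give

$$\sup_{r\in\mathcal R_{j,d}}|\langle\epsilon,r\rangle|\le Cd$$

outside probability $e^{-3d}$. Summed over $j$ and $d$, these probabilities are $O(n^{-2})$.

Now fix $(d_1,\dots,d_J)$ with sum $d_+$. Each choice of net points $\pi_j$ defines a cell $\sum_j(\pi_j+\mathcal R_{j,d_j})$, and there are at most $e^{Ad_+}$ cells. In the closure of each cell choose a point $f$ of least norm. Outside probability $e^{-3d_+}$, all these points satisfy

$$\langle\epsilon,f\rangle\le|f|\sqrt{2(A+3)d_+}.$$

Summed over all $(d_j)$, these probabilities are $O(n^{-3})$.

If $h'$ lies in the cell, then $|f|\le|h'|$ and $|\langle\epsilon,h'-f\rangle|\le Cd_+$. Hence

$$2\langle\epsilon,h'\rangle\le\tfrac12|h'|^2+Cd_+.$$

Take $d_j=\lceil\log n\vee(\sqrt nI_j(h_j))^q\rceil$, add the bound for $\Pi h$, and divide by $n$.

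For the last claim, apply the inequality to $ah$ and divide by $a$, where $a\ge1$ satisfies $C_1a^{q-1}\le\theta$. ∎

### Lemma 2:

Let $\mathcal E$ be a finite-dimensional function space on which $\sup f^2\le\Lambda_0\,\mathbb Ef^2$. Let $G$ be the empirical Gram operator of $n$ independent points, relative to the population inner product. For $0<\delta<1$,

$$\Pr(\|G-\mathrm{Id}\|>\delta)\le2\dim(\mathcal E)\exp\big(-n\delta^2/(3\Lambda_0)\big).$$

This is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied to the rank-one evaluation operators.

### Lemma 3:

In the setting of Result 1, with $\gamma<q/4$, the following hold with probability $1-o(1)$.

**(a)** On the span of $1$ and the $\phi_l(x_j)$ with $j\le J$ and $1\le l\le M$, we have $\frac12\|f\|^2\le\|f\|_T^2\le2\|f\|^2$.

**(b)** Every additive $h$ satisfies $\|h\|_T\ge\frac12\|h\|-CM^{-1/2}\sum_jI(h_j)$.

**(c)** Put $\xi_{jl}=\sqrt n(\epsilon,\phi_l(x_j))_T$. For all $j$ and all integers $\log^2n\le d\le M$, we have $d/4\le\sum_{l=1}^d\xi_{jl}^2\le4d$.

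**(d)** We have $\|\epsilon\|_T^2\le2$. For every $j$, some function $u$ of $x_j$ satisfies $(\epsilon,u)_T=\|u\|_T^2\in[1/8,2]$ and $I(u)\le Cn^m$.

**Proof:** Part (a) is Lemma 2 with $\Lambda_0=1+2JM$.

For (b), center each $h_j$ and collect the constants. Integration by parts shows that the cosine coefficients of $h_j$ satisfy

$$\sum_ll^2c_l^2\le\|h_j'\|^2\le C\big(\|h_j\|+I(h_j)\big)^2,$$

where the second step is the Sobolev interpolation inequality. Truncating each series at $M$ therefore changes $h$, in supremum norm, by at most

$$CM^{-1/2}\Big(\sqrt J\|h\|+\sum_jI(h_j)\Big).$$

Apply (a) to the truncation and use $J/M\to0$.

For (c), condition on a design satisfying (a). Each sum then lies between one half and twice a $\chi_d^2$ variable. Use $\Pr(\chi_d^2\notin[d/2,2d])\le2e^{-d/16}$ and a union bound.

For (d), divide $[0,1]$ into $n$ equal intervals. Let $T_j$ consist of those $i$ for which $x_{ij}$ is alone in its interval and lies in the middle half. Then $\mathbb E|T_j|\ge n/(2e)$, and moving one point changes $|T_j|$ by at most $2$.

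The bounded differences inequality and chi-square tails give, with probability $1-o(1)$, that $\|\epsilon\|_T^2\le2$ and $\sum_{i\in T_j}\epsilon_i^2\ge n/8$ for every $j$.

On the interval of each $i\in T_j$, place a rescaled smooth bump equal to $\epsilon_i$ on the middle half. Their sum $u$ equals $\epsilon_i$ for $i\in T_j$ and vanishes at the other design points. It has $I^2(u)\le Cn^{2m-1}\sum_i\epsilon_i^2\le Cn^{2m}$. ∎

### Lemma 4:

Let $l\ge2m$ and $b>0$. If $g-b\phi_l$ is within $b/4$ of a constant in $L_2[0,1]$, then $I(g)\ge b(2l)^m/4$.

**Proof:** Let $\nabla f(x)=f(x+1/l)-f(x)$. The $L_2[0,1-m/l]$ norm of $\nabla^mf$ is at most $2^m\|f\|$. Writing $\nabla^mf$ as an $m$-fold integral of $f^{(m)}$ shows that this norm is also at most $l^{-m}I(f)$.

Now $\nabla^m$ annihilates constants, while $\nabla^m\phi_l=(-2)^m\phi_l$ has norm at least $2^m/2$ on that interval. Hence $l^{-m}I(g)\ge2^m(b/2-b/4)$. ∎

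### Lemma 5:

Let $\mathcal U$ be a union of $N$ families of the form

$$\big\{\{j\le B:w_j>\tau_j\}:w\in W\big\},$$

each with its own thresholds $\tau\in[0,\infty]^B$ and subspace $W$ of dimension at most $k$. Put $K=k+\log N$.

For every $\delta\in(0,1)$ there is $C_0(\delta)\ge1$ with the following property. Let $C_0K\le s\le B$, and let $S$ contain each index independently with probability $s/B$. With probability at least $1-\delta$, we have $|S|\le2s$, and $|S\cap U|\ge s/4$ for all $U\in\mathcal U$ with $|U|\ge B/2$.

**Proof:** This is the standard Vapnik–Chervonenkis argument. Each family has VC dimension at most $k$. By Sauer's lemma, it has at most $(e(1+|S|/k))^k$ traces on $S$.

Add the full index set to $\mathcal U$, and let

$$Y=\max_{U\in\mathcal U}\big||S\cap U|-s|U|/B\big|.$$

Symmetrize and apply the maximal inequality for finitely many Rademacher sums. Cauchy–Schwarz and Jensen's inequality then give

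$$\mathbb EY\le2\sqrt{2s\big[\log(4N)+k\log(e(1+s/k))\big]}\le2s\sqrt{\frac{2\,(3+\log(1+s/K))}{s/K}}.$$

The right side is at most $\delta s/4$ once $s/K$ is large. By Markov's inequality, $Y\le s/4$ with probability at least $1-\delta$, which implies both claims. ∎

## Example 1: Additive cubic splines

Take $m=2$, so that $q=2/5$. For independent uniform covariates and $J\le n^\gamma$, Results 1 and 2 give the exact order of the worst-case squared training-norm error over $\Theta$, for the best scheme with $k$ parameters.

| Penalty on each component | $v$ | Error |
|---|---|---|
| $\int(g'')^2$ | $2$ | $Jn^{-4/5}(J/k)^{4/5}$ |
| $\big(\int(g'')^2\big)^{1/2}$ | $1$ | $Jn^{-4/5}(J/k)^{3/5}$ |
| $\big(\int(g'')^2\big)^{1/5}$ | $2/5$ | $Jn^{-4/5}$ |
| $\big(\int(g'')^2\big)^{1/10}$ | $1/5$ | $Jn^{-2/5}$ |

The last two criteria are nonconvex, and we make no claim about computing their minimizers.

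Result 3 also applies to the doubly penalized form $\sum_j(\lambda_1\|g_j\|_T+\lambda_2I(g_j))$. Suppose both parameters lie in $[n^{-t},n^t]$ for a fixed $t$. Rounding them to powers of two gives $N=O(\log^2n)$. So for $C\log\log n\le J\le n^\gamma$, some design forces a loss of order at least $(J/\log\log n)^{3/5}$ relative to $Jn^{-4/5}$, even under oracle tuning.

## Appendix: References

- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint.
- Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*
- Feng, J. and Simon, N. (2020). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sinica*; arXiv:1903.12297.
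- Mendelson, S. and Neeman, J. (2010). Regularization in kernel learning. *Ann. Statist.*
- Suzuki, T. (2011). Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- van de Geer, S. (2001). Least squares estimation with complexity penalties. *Math. Methods Statist.*
- Yao, Y. and Zhang, C.-H. (2020). Adaptive estimation in high-dimensional additive models with multi-resolution group Lasso. arXiv:2011.06765.
- Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*; arXiv:1503.03188.
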